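# Anytime Guarantees without Absorption: Parity Objectives in Uncountable Markov Decision Processes and Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to approximate infinite-horizon objectives, with guaranteed precision, in Markov decision processes (MDP) and stochastic games with uncountable state and action spaces. The anytime algorithm of Grover, Křetínský, Meggendorfer and Weininger handles reachability in MDP if every strategy is absorbed in the target or in a known sink. They conjectured that this assumption can be weakened, and identified end components as the obstacle to temporal logic.

We overcome this obstacle for stochastic hybrid systems with semialgebraic switching and computable noise densities. We ask only that the play eventually stays in modes where the support of the continuous successor does not depend on the state or the actions. These modes may contain end components, and their switching probabilities may be discontinuous and arbitrarily small. We obtain an anytime algorithm for all ω-regular objectives in two-player games, with alternating or simultaneous moves. It also computes ε-optimal strategies. If all modes are of this kind, the states of value one form a computable semialgebraic set.

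For additive noise with independent, identically distributed coordinates, this is the exact boundary: all values are computable if and only if the noise has full support.

## 1 Introduction

Markov decision processes (MDP) with real-valued states and actions are the usual model of a controlled system under noise [2]. A second player accounts for disturbances whose distribution is unknown [12]. The basic verification task, stated as Problem 1 by Tkachev et al. [22], is to compute the optimal probability of a linear temporal logic (LTL) specification to a given precision. An *anytime* algorithm does so by producing correct lower and upper bounds that converge to each other.

Grover, Křetínský, Meggendorfer and Weininger [16] asked how weak the assumptions of such an algorithm can be. Their algorithm for reachability has two substantial ones. The first is a known Lipschitz constant for the value function. The second is *Absorption*: every strategy almost surely reaches the target or a known sink.

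Absorption rules out *end components*, the regions in which a controller can keep the system forever. It therefore rules out systems that are designed to keep running. The authors of [16] conjecture that it can be weakened by a procedure that finds and treats such regions, as collapsing does for finite MDP [7, 17]. They name the same unsolved problem as the obstacle to LTL.

We give such a procedure for hybrid systems, whose state is a discrete mode together with a real vector. Call a mode *spreading* if, whenever it is entered, every open part of its domain has positive probability. Non-degenerate Gaussian noise and random resets are examples. We replace absorption in two sets of known value by absorption in the spreading modes, whose values are unknown.

Spreading is not a mixing assumption, since it says nothing about which mode comes next. The players may avoid a mode forever, wait for rare states, or take risks that tend to zero. All finite concurrent stochastic parity games are special cases. Already with one player, collapsing end components gives the wrong answer (Example 3).

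**Our Contribution.**

- **Section 3:** Finite, machine-checkable certificates for lower bounds on parity objectives. They are sound, and they approximate the value uniformly.
- **Section 4:** The main result, an anytime algorithm for parity games on uncountable spaces, which also computes ε-optimal strategies (Theorem 7). When all modes are spreading, we decide value one exactly (Theorem 8).
- **Section 5:** A classification of additive noise laws that shows the support condition to be sharp, and the extensions to LTL and simultaneous moves.

**Related work.** Tkachev et al. [22] reduce LTL on general MDP to reachability and repeated reachability, and solve the latter under stability assumptions. Decisiveness gives approximation schemes for purely stochastic systems [4], including hybrid systems with a strong reset on every cycle [5]. Those systems have no players.

Abstraction methods give sound bounds for ω-regular control. They are under-approximations in [19], convergence is conjectured in [13], and it is proved for finite horizons in [15]. The complete proof rules of [1] concern Markov chains and range over arbitrary sets and functions, so they cannot be enumerated. To our knowledge, no earlier algorithm has convergent two-sided bounds for parity games on uncountable state spaces with switching probabilities that can vanish.

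Several of our tools come from finite games:

- strict one-step inequalities as certificates, from Everett [14];
- the nested fixed points for parity values [11] and their approximation by one discount factor per priority [10];
- the separate analysis of each value class [8];
- comparisons of small probabilities for limit-sure winning [9];
- lexicographic ranks [18].

Turning variance into drift by a convex transformation is a standard martingale device. In a finite game, the value is definable over the real field [11]. That argument is unavailable here, because the Bellman equation integrates an unknown function. Our certificates split it into numerical inequalities that have slack and exact conditions that involve no integrals.

## 2 Preliminaries

A set or map is *semialgebraic* if it is first-order definable in $(\mathbb R,+,\cdot,<)$ with rational constants. We use these consequences of cylindrical algebraic decomposition [3]:

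- First-order sentences are decidable.
- A semialgebraic relation with non-empty fibres has a semialgebraic choice function, which can be computed.
- A semialgebraic set with empty interior is null, also if real constants are allowed.
- A semialgebraic function on an open set is continuous outside a null set.

"Null" and "almost everywhere" (a.e.) refer to Lebesgue measure. We write $t^+=\max(t,0)$ and $\|\cdot\|$ for the supremum norm.

**Definition 1.** A *stochastic hybrid game* $\mathcal G$ has a finite set $Q$ of modes, priorities $\mathrm{pr}:Q\to\{1,\dots,k\}$, and a parameter cube $\Theta=[0,1]^{d'}$. Each mode $q$ has a non-empty open domain $X_q\subseteq\mathbb R^d$ and probability densities $\kappa_q(\theta,\cdot)$ on $X_q$, for $\theta\in\Theta$. A *state* is a pair $s=(q,x)$ with $x\in X_q$. A step from $s$ proceeds as follows.

1. The first player picks $a\in A(s)$. The second sees $a$ and picks $b\in B(s,a)$. These are non-empty subsets of Euclidean spaces.
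2. Mode $j$ is drawn with probability $p_j(s,a,b)$, and is assigned the parameter $\theta=\theta_j(s,a,b)$. We call $(j,\theta)$ an *entry*.
3. The next state is $(j,x')$, where $x'$ has density $\kappa_j(\theta,\cdot)$.

The players are Max and Min, and the game specifies which of them moves first. Max wins if the largest priority seen infinitely often is even. An MDP is a game in which Min has no choice.

Priorities may be unused, so we can take $k$ even. Strategies are Borel, may depend on the history, and may randomise. The *value* is the winning probability of Max that both players can guarantee up to any $\varepsilon>0$. We denote it by $V$ on states and by $W$ on the compact set $E=Q\times\Theta$ of entries.

For a continuous function $f\in C(E)$, put
$$\mathrm{Pre}f(s)=\sup_{a}\inf_{b}\sum_{j}p_j(s,a,b)\,f\big(j,\theta_j(s,a,b)\big),\qquad \Phi f(q,\theta)=\int \mathrm{Pre}f(q,x)\,\kappa_q(\theta,x)\,dx .$$
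If Min moves first, read $\inf_a\sup_b$. We call $f$ *polynomial* if each $f(q,\cdot)$ is a polynomial with rational coefficients. A *rule* is a semialgebraic map that selects a player's action from $s$, or from $(s,a)$ for the second player.

## 3 Converging Lower Bounds

For reachability, finite horizons give converging lower bounds. A parity condition is not witnessed by any finite prefix, so here the lower bounds already contain the whole difficulty.

### 3.1 Assumptions

#### 3.1.1 A: Basic Assumptions

- **A1: Tame Switching.** The domains, the action sets, and the maps $p_j$ and $\theta_j$ are semialgebraic and given by formulas.
- **A2: Computable Noise.** Each map $\theta\mapsto\kappa_q(\theta,\cdot)\in L^1$ is computable. That is, it has a computable modulus of continuity, and at rational $\theta$ we can compute rational step functions that approximate it to any precision.

Guards may be discontinuous, and so may $V$. The continuous dynamics need not be semialgebraic. If the game is played on a bounded region with bounded actions, take $\theta$ to be $(x,a,b)$ rescaled. This admits $x'=F(x,a,b)+\xi$ for every computable $F$ and every noise $\xi$ with a computable density.

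**Proposition 2.** Under A1 and A2 the value exists, $W$ is continuous, $W=\Phi W$, and $V=\mathrm{Pre}\,W$.

The proof is in Appendix A.2.

#### 3.1.2 S and WA: Spreading and Weak Absorption

- **S: Spreading.** The input marks some modes as *spreading*. For each marked $q$, each $\theta$, and each non-empty open $O\subseteq X_q$, we have $\int_O\kappa_q(\theta,x)\,dx>0$.
- **WA: Weak Absorption.** From every entry and under all strategies, almost surely the unmarked modes are visited only finitely often.

As with Absorption in [16], WA is needed only for convergence. It holds in each of the following cases.

- *Absorbing systems.* Redirect a semialgebraic target and sink to two absorbing spreading modes, of priority 2 and 1. Absorption then implies WA.
- *Full-support noise.* With non-degenerate Gaussian, Laplace or Cauchy noise, every mode is spreading. The same holds if the successor is conditioned to lie in a fixed domain.
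- *Random resets.* Bounded noise is spreading if its support is fixed by the mode.
- *Finite games.* Add a uniform variable that is never read.

In the last three cases nothing is assumed about long-run behaviour.

**Example 3.** An MDP has modes $\mathsf{run},\mathsf{acc},\mathsf{sink}$ of priorities $1,2,1$. At each step $x$ is drawn uniformly from $(0,1)$. The sink is absorbing. Elsewhere, action *wait* leads to $\mathsf{run}$. Action *try* leads to $\mathsf{sink}$ with probability $x$ and to $\mathsf{acc}$ otherwise.

The value outside the sink is 1: make the $n$-th try only when $x<\varepsilon2^{-n}$. Yet every try risks the sink, so there is no accepting end component, and every stationary strategy wins with probability 0. An abstraction that cuts $(0,1)$ into finitely many intervals and charges each its worst risk also has value 0, however fine it is.

### 3.2 Assumptions Applied: Certificates

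In place of end components we use *plateaus*, which are sets of spreading modes on which the value is constant. There the Bellman inequality has no slack and cannot be checked numerically. We check instead that Max can make progress at a negligible cost.

**Definition 4.** Let $C$ be a non-empty set of spreading modes. A *ranking* of $C$ consists of maps $r_1,\dots,r_k:C\to\{0,\dots,|C|-1\}$ and a map $\ell:C\to\{1,\dots,k\}$ with $\ell(q)\ge\mathrm{pr}(q)$. A mode $q$ is *free* if $\ell(q)=\mathrm{pr}(q)$ and this number is even. Let $m(q,j)$ be the largest $m$ with $r_m(q)\ne r_m(j)$, or $0$ if there is none.

Let $y$ be a continuous function on the entries outside $C$, and let $U_1,D_1,\dots,U_k,D_k>0$. For $q\in C$ and $1\le l\le k+1$ define
$$\omega_{q,l}(j,\theta)=\begin{cases}y(j,\theta)& j\notin C,\\ U_m& j\in C,\ m=m(q,j)\ge l,\ r_m(j)>r_m(q),\\ -D_m& j\in C,\ m=m(q,j)\ge l,\ r_m(j)<r_m(q),\\ 0& j\in C,\ m(q,j)<l.\end{cases}$$
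We write

- $\mathrm{Safe}(q,l)$ if $\mathrm{Pre}\,\omega_{q,l}(q,\cdot)\ge0$ a.e. on $X_q$;
- $\mathrm{Gain}(q,l)$ if $\mathrm{Pre}\,\omega_{q,l}(q,\cdot)>0$ on some non-empty open set.

The ranking is *valid for $y$* if
$$\forall U_k\,\exists D_k\cdots\forall U_1\,\exists D_1\ \bigwedge_{q\in C}\Big(\mathrm{Safe}(q,\ell(q)+1)\wedge\big(q\text{ is free}\vee\mathrm{Gain}(q,\ell(q))\big)\Big),\tag{1}$$
where the variables range over the positive reals.

Here $y$ is the reward for leaving $C$, $U_m$ is the reward for climbing at level $m$, and $D_m$ is the cost of descending. Three properties follow directly.

- Validity does not mention the densities.
- It is unchanged when $y$ is multiplied by a positive constant, since all variables can be scaled.
- It is decidable for polynomial $y$. Indeed, Safe then says that a semialgebraic set has empty interior, so (1) is a first-order sentence.

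In Example 3 take $C=\{\mathsf{run},\mathsf{acc}\}$, $y=-1$, $\ell=\mathrm{pr}$, $r_2=0$, $r_1(\mathsf{run})=0$ and $r_1(\mathsf{acc})=1$. Waiting gives both Safe conditions. Trying gives $\mathrm{Gain}(\mathsf{run},1)$, since $(1-x)U_1-x>0$ for small $x$.

**Definition 5.** A *certificate* consists of a polynomial $w\in C(E)$, a rational $\eta>0$, and a family of disjoint ranked sets of spreading modes, such that:

- **(C1)** $w<1$ on $E$.
- **(C2)** $w<\max(0,\Phi w)$ at every entry whose mode lies in none of the sets.
- **(C3)** For each set $C$, $w$ equals a constant $w_C$ on $C\times\Theta$, and the ranking of $C$ is valid for $w-w_C-\eta$.

Conditions (C1) and (C3) are decidable. Condition (C2) is a strict inequality between computable functions on finitely many cubes (Lemma 11), so it is semi-decidable. The certificates can therefore be enumerated.

**Theorem 6.** Assume A1, A2 and S.

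1. Every certificate satisfies $w\le W$.
2. If WA holds, then for every $\varepsilon>0$ some certificate satisfies $w\ge W-\varepsilon$.

*Proof sketch.* The value is an iterated limit of values of games that stop with a small probability $\lambda_l$ at priority $l$.

For soundness, we turn the ranks into small bonuses added to $w$, choosing the bonuses and the $\lambda_l$ in one rapidly decreasing sequence. Spreading turns a gain on an open set into a gain in expectation, and later choices are too small to cancel it. The result is a subsolution of the stopped game.

For completeness, we apply a slightly convex function to the value. Off the plateaus, the variance of the value becomes slack, which pays for polynomial approximation. On a plateau, the ranks record how the successive stopped games break ties.

The full proofs are in Appendices A.3 and A.4. ∎

## 4 Converging Upper Bounds

Upper bounds need no further assumption. The *dual* game $\mathcal G^*$ exchanges the players and adds one to all priorities. It satisfies the same assumptions and has value $1-W$.

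### 4.1 Assumptions Applied: The Anytime Algorithm

> **Algorithm 1.** Input: a game $\mathcal G$ satisfying A1, A2 and S.
>
> 1. Start with $(\underline W,\overline W)=(0,1)$.
> 2. Enumerate in parallel the certificates $w$ of $\mathcal G$ and $w^*$ of $\mathcal G^*$.
> 3. Whenever a pair found so far has $\|1-w^*-w\|<\|\overline W-\underline W\|$, set $(\underline W,\overline W)=(w,1-w^*)$.
> 4. At any time, report the semialgebraic functions $\mathrm{Pre}\,\underline W$ and $\mathrm{Pre}\,\overline W$.

**Theorem 7.** Under A1, A2 and S, Algorithm 1 always satisfies $\mathrm{Pre}\,\underline W\le V\le\mathrm{Pre}\,\overline W$. If WA also holds, then:

1. Both bounds converge to $V$, uniformly on the whole state space.
2. For rational $\varepsilon>0$ we can compute an $\varepsilon$-optimal strategy for each player. It is a program that reads the modes visited so far and outputs the rule for the next move.

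*Proof.* Correctness and part 1 follow from Theorem 6 for $\mathcal G$ and $\mathcal G^*$, since $V=\mathrm{Pre}\,W$ and $\mathrm{Pre}$ is monotone and non-expansive. Part 2 is proved in Appendix A.5. ∎

The algorithm is given no sink, end component, mixing time or minimal probability. It also never tests two values for equality. It guesses the plateaus, and any guess that passes the checks gives a correct bound.

### 4.2 Deciding Value One

**Theorem 8.** Assume A1, A2 and S, with all modes spreading. The sets $\{V=1\}$ and $\{V=0\}$ are semialgebraic, formulas for them can be computed, and they do not depend on the densities.

*Proof sketch.* The modes of value one form the largest set that has a ranking valid for the constant $-1$. See Appendix A.5. ∎

This extends the decidability of limit-sure winning in finite concurrent games [9] to uncountable state and action spaces.

## 5 Discussion

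### 5.1 Necessity of the Assumptions

**The support condition.** Let $\rho$ be a probability density on $\mathbb R$. A *$\rho$-game* is a game satisfying A1 in which all domains are $\mathbb R^d$ and $x'=F_j(\theta)+\xi$. Here $F_j$ is computable and the coordinates of $\xi$ are independent with density $\rho$.

**Theorem 9.** There are an MDP with additive noise, a rational initial state and a non-computable real $\sigma$ with the following property. For every density $\rho$ whose support meets $[0,1]$ and misses $(1,5)$, the MDP is a $\rho$-game and its maximal probability of reaching a target mode is $\sigma$.

*Proof sketch.* The controller subtracts an offset from the noise. If the offset is the edge of the support, errors are one-sided. A suitably encoded counter machine can then fail and restart, but cannot compute wrongly. An extra coordinate penalises smaller offsets by more than they can gain. The controller waits for long successful simulations, which offer it better and better approximations of $\sigma$. See Appendix A.6. ∎

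**Corollary 10.** Let $\rho$ be computable in $L^1$. If its support is $\mathbb R$, Algorithm 1 converges on every $\rho$-game. Otherwise, some $\rho$-MDP has a non-computable reachability value.

*Proof.* In the first case A2 holds and all modes can be marked spreading. In the second, the complement of the support contains an interval with an endpoint in the support. A rational affine map, possibly a reflection, sends this endpoint into $[0,1]$ and makes the interval cover $(1,5)$. Apply Theorem 9 in the new coordinates. ∎

Take uniform noise on $[-\delta,\delta]$ with $0<\delta\le1$. The MDP of Theorem 9 then has a compact state space and a kernel that is Lipschitz in total variation, so it meets the continuity assumption of [16]. Its value is non-computable at *every* such $\delta$. Without control, in contrast, almost every noise radius makes all ergodic measures computable [6].

**Tame switching.** A1 cannot be relaxed to computable Lipschitz switching. Let $\sigma_n\uparrow\sigma$ be a computable sequence of rationals in $[0,1]$. Draw $x$ uniformly from $(0,1)$ at each step, and let the controller wait or try. For $x\in[2^{-n-1},2^{-n}]$, a try ends the play with probability equal to the distance from $x$ to the nearer endpoint. A fraction $\sigma_n$ of these endings are wins. All modes are spreading and the switching probabilities are computable and 1-Lipschitz, but the value is $\sigma$.

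### 5.2 Extensions

**Linear Temporal Logic.** Label the states by semialgebraic predicates and take the product with a deterministic parity automaton. The automaton state becomes part of the mode, and all four assumptions are preserved. Theorems 7 and 8 thus hold for every ω-regular specification.

**Simultaneous moves.** Suppose that the players choose simultaneously from finite sets. Let $a$ and $b$ be their mixed actions, and record the drawn actions in the next mode. This gives a game as in Definition 1. By the minimax theorem, the rules of Lemma 11(b) can be chosen to ignore the opponent's current choice. The strategies of Lemma 13 are built from these rules, so they are legal in the simultaneous game, and the two games have the same value.

### 5.3 Limitations

We prove no bound on the running time, and the enumeration is not meant as a practical method. We need densities and a bounded parameter set. The framework of [16] does not require semialgebraic switching, so neither class of systems contains the other.

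## 6 Conclusion

For hybrid systems with tame switching, Absorption can be weakened as conjectured in [16]. The resulting algorithm handles all ω-regular objectives and two players. For additive noise, full support is exactly what makes this possible for all systems. The complexity of the problem remains open, as does an efficient search for certificates.

## A Technical Proofs

Assumptions A1, A2 and S hold in A.1–A.5. No argument depends on who moves first.

### A.1 One-Step Operators

**Lemma 11.** Let $f\in C(E)$.

- (a) $\mathrm{Pre}$ and $\Phi$ are monotone, commute with increasing affine maps, and are non-expansive. If $\varphi$ is continuous, increasing and convex on an interval containing the range of $f$, then $\mathrm{Pre}(\varphi\circ f)\ge\varphi\circ\mathrm{Pre}f$.
- (b) $\mathrm{Pre}f$ is Borel and continuous outside a null set. For each $\varepsilon>0$, each player has a rule that guarantees $\mathrm{Pre}f$ up to $\varepsilon$ in one step.
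- (c) $\Phi$ maps bounded subsets of $C(E)$ to equicontinuous sets. For polynomial $f$, the function $\Phi f$ is computable.

*Proof.* Part (a) follows from the definitions and Jensen's inequality.

For polynomial $f$, the function $\mathrm{Pre}f$ is semialgebraic, and (b) follows from the facts in Section 2. A general $f$ is a uniform limit of polynomials $f_n$. Then $\mathrm{Pre}f_n\to\mathrm{Pre}f$ uniformly, and the limit is continuous wherever all $\mathrm{Pre}f_n$ are. A nearly optimal rule for $f_n$ is nearly optimal for $f$.

For (c), note that
$$|\Phi f(q,\theta)-\Phi f(q,\theta')|\le\|f\|\,\|\kappa_q(\theta,\cdot)-\kappa_q(\theta',\cdot)\|_{L^1}.$$
For polynomial $f$, replacing the density by a step function reduces the integral to volumes of bounded semialgebraic sets. Their boundaries are null. Counting the grid cubes contained in them, and those meeting them, therefore gives converging bounds on the volumes. ∎

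**Lemma 12.** Let $q$ be spreading, $f\in C(E)$, $g=\mathrm{Pre}f(q,\cdot)$ and $c\in\mathbb R$.

- (a) If $g>c$ on a non-empty open set, then $\min_\theta\int(g-c)^+\kappa_q(\theta,x)\,dx>0$.
- (b) If $\Phi f(q,\theta)\ge c$ for some $\theta$, then $g>c$ on a non-empty open set or $g=c$ a.e.
- (c) If $g$ is not a.e. constant, it has positive variance under every $\kappa_q(\theta,\cdot)$.

*Proof.* (a) The integral is positive by S, and continuous on the compact set $\Theta$.

(b) If $g>c$ at a point of continuity, the first alternative holds. Otherwise $g\le c$ a.e. If moreover $g<c$ at a point of continuity, then $g<c$ on an open set, and S gives $\Phi f(q,\theta)<c$. So $g=c$ at all points of continuity.

(c) There are two points of continuity with different values. They have neighbourhoods on which the ranges of $g$ are disjoint, and both neighbourhoods have positive probability. ∎

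### A.2 Stopped Games and Proof of Proposition 2

Let $\lambda$ assign a number $\lambda_i\in[0,1]$ to each priority, with $\lambda_i=0$ exactly for $i\le l$. We call $l\ge0$ the *depth*. Let $g\in C(E)$ take values in $[0,1]$.

The game $\mathcal G(\lambda,g)$ stops at each entry $(q,\theta)$, including the initial one, with probability $\lambda_{\mathrm{pr}(q)}$. It then pays $g(q,\theta)$. A play that never stops pays 1 if it satisfies the parity condition, and 0 otherwise. Viewing $\lambda$ as a function on $E$, put
$$\Psi f=\lambda g+(1-\lambda)\Phi f .$$
The *standard payoff* is $g=1$ at even priorities and $g=0$ at odd ones.

**Lemma 13.**

- (a) $\mathcal G(\lambda,g)$ has a value $Y\in C(E)$, and $Y=\Psi Y$. Each player has strategies that are $\varepsilon$-optimal from all entries.
- (b) Let $l\ge1$ and let $g$ be standard at priority $l$. The value $Y_t$ obtained by setting $\lambda_l=t$ tends uniformly to $Y$ as $t\downarrow0$.

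*Proof.* We use induction on the depth. At depth 0, $\Psi$ is a contraction. Let $Y$ be its fixed point. Repeating a $\delta$-optimal rule for $Y$ loses at most $\delta$ per step in expectation. Each player thus guarantees $Y$ up to $\delta/\min_i\lambda_i$.

Let $l\ge1$. The payoff at priority $l$ is never used, so we may take it to be standard. We treat even $l$. For odd $l$, exchange the players and replace each payoff $z$ by $1-z$.

*The limit.* For $t>0$, the value $Y_t$ exists by induction. Fix the strategies and couple the stopping coins for different $t$. Raising $t$ can only replace the outcome by an earlier stop with payoff 1. So the expected payoff is non-decreasing in $t\in[0,1]$, and $Y_t$ decreases to some function $Y$ as $t\downarrow0$.

By their fixed point equations and Lemma 11(c), the $Y_t$ are equicontinuous. Hence the convergence is uniform, $Y$ is continuous, and $Y=\Psi Y$. It remains to show that $Y$ is the value.

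*Min.* By the same monotonicity, an $\varepsilon$-optimal strategy for a small $t$ guarantees $Y+2\varepsilon$ in $\mathcal G(\lambda,g)$.

*Max.* Let $R(f)$ be the value of the game with $\lambda_l=1$ and payoff $f$ at priority $l$. It exists by induction and is non-expansive in $f$. In the game defining $Y_t$, Min can play nearly optimally for $R(Y_t)$ until priority $l$ occurs, and nearly optimally for $Y_t$ afterwards. As parity ignores finite prefixes, this shows $Y_t\le R(Y_t)$. Hence $Y\le R(Y)$.

Max now plays in phases $n=1,2,\dots$. In phase $n$ he follows an $\varepsilon2^{-n}$-optimal strategy for $R(Y)$ until an entry of priority $l$ occurs. There $Y=\Phi Y$, and he makes one move by an $\varepsilon2^{-n}$-optimal rule for $Y$. The next entry starts phase $n+1$.

Let $Z_n$ be $Y$ at the start of phase $n$, or the final payoff if that phase never starts. Then $\mathbb E Z_{n+1}\ge\mathbb E Z_n-2\varepsilon2^{-n}$. A play with infinitely many phases sees $l$ infinitely often and never stops. Almost surely it sees larger priorities only finitely often, so it pays 1. The payoff is therefore at least $\limsup Z_n$ almost surely. By Fatou's lemma, its expectation is at least $Y-2\varepsilon$. ∎

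Taking $\lambda=0$ proves Proposition 2 for entries. From a state, a nearly optimal rule for $W$ followed by a nearly optimal strategy gives $V=\mathrm{Pre}\,W$.

### A.3 Proof of Theorem 6: Soundness

Fix a certificate and $\varepsilon>0$. Call a mode *ranked* if it lies in one of the sets of the certificate. By compactness there is $c\in(0,1)$ such that $w\le1-2c$ on $E$, and $w\le\max(0,\Phi w)-c$ on unranked modes.

**Choice of constants.** Let $n=|Q|$. We choose positive stopping probabilities $\lambda_l$ and *heights* $h_l(i)$ one at a time. We go through $l=k,\dots,1$, and within level $l$ we use the order
$$\lambda_l,\ h_l(n),\dots,h_l(0)\quad(l\text{ even}),\qquad h_l(n),\dots,h_l(0),\ \lambda_l\quad(l\text{ odd}).$$
The first number is at most $\min(\eta,c)/2$, and each later number is at most a quarter of its predecessor. For ranked $q$ put
$$T_l(q)=\sum_{i\le l}h_i(r_i(q)),\qquad T_0(q)=0.$$
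Then $T_l(q)\le\frac43h_l(r_l(q))$ and $T_k(q)\le\min(\eta,c)$. In particular, we can enforce any positive upper bound on $T_l(q)$ that is known before $h_l(r_l(q))$ is chosen. We impose four requirements.

1. Using the standard payoff and Lemma 13(b), choose $\lambda_l$ so small that introducing it changes the value by at most $\varepsilon/k$.
2. Each ranked $q$ uses its own instance of the true sentence (1). Once $h_l(r_l(q)+1)$ is chosen, set $U^q_l=h_l(r_l(q)+1)/2$ and take a witness $D_l^q$. Require $T_l(q)\le D^q_l$. Below, $\omega_{q,l}$ refers to these parameters.
3. If $q$ is free and $l=\ell(q)$, require $T_l(q)\le c\lambda_l$. Here $\lambda_l$ is already known, because $l$ is even.
4. If $q$ is not free and $l=\ell(q)$, then $\mathrm{Gain}(q,l)$ holds. By Lemma 12(a),
$$\gamma_q=\min_\theta\int\big(\mathrm{Pre}\,\omega_{q,l}(q,x)\big)^+\kappa_q(\theta,x)\,dx>0 .$$
This number depends only on $U_m^q,D_m^q$ for $m\ge l$, which are already known. Require $T_l(q)\le\gamma_q/2$.

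Let $u=w+T_k(q)$ on each ranked mode $q$, and write $u_q$ for this constant. Let $u=w$ elsewhere. Then $w\le u\le1-c$.

**Comparison with the weights.** For $q$ in a ranked set $C$ and $1\le l\le k+1$, we claim that
$$u-u_q\ \ge\ \omega_{q,l}-T_{l-1}(q)\quad\text{on }E.\tag{2}$$
Outside $C$, the left side is at least $w-w_C-\eta=\omega_{q,l}$. At $j\in C$ it equals $T_m(j)-T_m(q)$, where $m=m(q,j)$. There are three cases.

- If $m<l$, this is at least $-T_{l-1}(q)$.
- If $m\ge l$ and $r_m(j)<r_m(q)$, it is at least $-T_m(q)\ge-D^q_m$.
- If $m\ge l$ and $r_m(j)>r_m(q)$, then $T_m(j)\ge2U_m^q$ and $T_m(q)\le\frac23U_m^q$. So it is at least $U_m^q$.

This proves (2).

**The subsolution property.** Let $\Psi$ use the chosen $\lambda$ and the standard payoff. We show that $u\le\max(0,\Psi u)$. Since $\Phi u\le1$, we have $\Psi u\ge\Phi u-\lambda$ everywhere, and $\Psi u\ge\Phi u$ at even priorities.

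At an unranked entry with $w>0$, we have $\Phi u\ge\Phi w\ge w+c$. As $\lambda\le c$, this gives $\Psi u\ge u$.

Now let $q$ be ranked and $l=\ell(q)$. Inequality (2) at level $l+1$ and $\mathrm{Safe}(q,l+1)$ give
$$\mathrm{Pre}\,u(q,\cdot)-u_q\ge-T_l(q)\quad\text{a.e.}\tag{3}$$
If $q$ is free, then on mode $q$
$$\Psi u-u_q=\lambda_l(1-u_q)+(1-\lambda_l)(\Phi u-u_q)\ge c\lambda_l-T_l(q)\ge0 .$$
If $q$ is not free, combining (3) with (2) at level $l$ gives
$$\mathrm{Pre}\,u(q,\cdot)-u_q\ge\big(\mathrm{Pre}\,\omega_{q,l}(q,\cdot)\big)^+-T_l(q)\quad\text{a.e.}$$
Thus $\Phi u\ge u_q+\gamma_q/2$ on mode $q$, which suffices if $\mathrm{pr}(q)$ is even. If $\mathrm{pr}(q)$ is odd, then $\lambda_{\mathrm{pr}(q)}$ was chosen after $h_l(r_l(q))$, because $\mathrm{pr}(q)\le l$. So $\lambda_{\mathrm{pr}(q)}\le T_l(q)\le\gamma_q/2$, and again $\Psi u\ge u_q$.

**Conclusion.** Let $Y=\Psi Y\ge0$ be the value of the stopped game. Suppose that $\delta=\max(u-Y)>0$. At a maximiser we have $u>0$, hence
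$$u\le\Psi u\le\Psi(Y+\delta)=Y+(1-\lambda)\delta<Y+\delta ,$$
a contradiction. With requirement 1 we obtain $w\le u\le Y\le W+\varepsilon$. As $\varepsilon$ was arbitrary, $w\le W$. ∎

### A.4 Proof of Theorem 6: Completeness

Give all unmarked modes the new odd priority $k+1$. By WA this does not change the value. All stopped games in this section use these priorities and the standard payoff.

By Lemma 13(b), fix $\lambda_{k+1}\in(0,1)$ such that the value $\widetilde W$ of the game stopped only at priority $k+1$ is within $\varepsilon/2$ of $W$. Then
$$\widetilde W=\Phi\widetilde W\ \text{ on spreading modes},\qquad \widetilde W=(1-\lambda_{k+1})\Phi\widetilde W\ \text{ on unmarked modes}.\tag{4}$$
For $v>0$, the *plateau of value $v$* is the set of all spreading $q$ with $\mathrm{Pre}\,\widetilde W(q,\cdot)=v$ a.e., if this set is non-empty. On it, $\widetilde W=v$.

**Lemma 14.** Let $C$ be the plateau of value $v$. Let $y$ be continuous with $y\ge\widetilde W-v+\delta$ outside $C$, for some $\delta>0$. Then $C$ has a ranking valid for $y$.

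*Proof.* We first let the ranking depend on the variables of (1), and then remove this dependence.

*Choosing the $D_l$.* Put $W^{k+1}=\widetilde W$ and $s_{k+1}=v$ on $C$. For $l=k,\dots,1$, suppose that $U_l$ is given. By Lemma 13(b), choose $\lambda_l\in(0,1)$ such that the value $W^l$ of the game stopped with $\lambda_{k+1},\dots,\lambda_l$ satisfies
$$\|W^l-W^{l+1}\|\le\tfrac1{2k}\min\{\delta,\,v,\,U_k,\dots,U_l,\,D_k,\dots,D_{l+1}\}.$$
For $j\in C$ put
$$s_l(j)=\max_\theta W^l(j,\theta),\qquad r_l(j)=|\{i\in C:s_l(i)<s_l(j)\}| .$$
Choose $D_l>0$ such that distinct values of $s_l$ differ by at least $2D_l$. Summing the errors gives, for $l\le m\le k$,
$$\|W^l-\widetilde W\|\le\tfrac12\min(\delta,v),\qquad\|W^l-W^{m+1}\|\le\tfrac12U_m,\qquad\|W^l-W^m\|\le\tfrac12D_m .\tag{5}$$

*Comparison with the weights.* For $q\in C$ and $1\le l\le k+1$, we claim that
$$\omega_{q,l}\ge W^l-s_l(q)\quad\text{on }E.\tag{6}$$
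Outside $C$, the right side is at most $\widetilde W-v+\delta\le y$. At $j\in C$ it is at most $s_l(j)-s_l(q)$. Let $m=m(q,j)$.

- If $m<l$, this difference is 0.
- If $m\ge l$, then $s_{m+1}(j)=s_{m+1}(q)$. By (5), the difference is at most $U_m$.
- If moreover $r_m(j)<r_m(q)$, then $s_m(j)-s_m(q)\le-2D_m$. By (5), the difference is at most $-D_m$.

This proves (6).

*Choosing $\ell$.* Let $\theta^*$ maximise $W^l(q,\cdot)$. By (6),
$$\Phi\omega_{q,l}(q,\theta^*)\ge\Phi W^l(q,\theta^*)-W^l(q,\theta^*).$$
If $l>\mathrm{pr}(q)$, the right side is 0. By Lemma 12(b), $\mathrm{Gain}(q,l)$ or $\mathrm{Safe}(q,l)$ holds.

If $l=\mathrm{pr}(q)$ is odd, then $W^l=(1-\lambda_l)\Phi W^l$ on mode $q$, and $W^l(q,\theta^*)\ge v/2$. So the right side is positive, and Lemma 12(b) gives $\mathrm{Gain}(q,l)$.

Finally, $\mathrm{Safe}(q,k+1)$ holds by (6) and the definition of a plateau.

Let $\ell(q)$ be the largest $l\in\{\mathrm{pr}(q),\dots,k\}$ with $\mathrm{Gain}(q,l)$. If there is none, then $\mathrm{pr}(q)$ is even, and we put $\ell(q)=\mathrm{pr}(q)$, which makes $q$ free. In both cases $\mathrm{Safe}(q,\ell(q)+1)$ holds. So the conjunction in (1) is true for this ranking.

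*One ranking suffices.* We have proved (1) with a disjunction over the finitely many rankings placed inside the quantifiers. Each disjunct stays true when a variable $U_m$ is increased. For finitely many formulas $\psi_i$ with this property,
$$\forall U\,\exists D\,\bigvee_i\psi_i\quad\text{implies}\quad\bigvee_i\forall U\,\exists D\,\psi_i .$$
Indeed, if each $\exists D\,\psi_i$ fails at some $U^{(i)}$, then all of them fail at $\min_iU^{(i)}$. The formulas $\forall U\exists D\,\psi_i$ are again monotone in the remaining $U_m$. Applying the implication $k$ times, from the inside, moves the disjunction to the front. ∎

**Creating slack.** Put $\tau=\varepsilon/8$, $\varphi(t)=t+\tau t^2-3\tau$ and $f=\varphi\circ\widetilde W$. By Lemma 11(a),
$$\Phi f(q,\theta)\ge\varphi\big(\Phi\widetilde W(q,\theta)\big)+\tau\,\mathrm{Var}_{\kappa_q(\theta,\cdot)}\big(\mathrm{Pre}\,\widetilde W(q,\cdot)\big).$$
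At an entry $(q,\theta)$ with $q$ in no plateau, we get $f<\max(0,\Phi f)$ in each of three cases.

- If $\widetilde W(q,\theta)=0$, then $f(q,\theta)<0$.
- If $\widetilde W(q,\theta)>0$ and $q$ is unmarked, then $\Phi\widetilde W(q,\theta)>\widetilde W(q,\theta)$ by (4).
- If $\widetilde W(q,\theta)>0$ and $q$ is spreading, then $\mathrm{Pre}\,\widetilde W(q,\cdot)$ is not a.e. constant. The variance is positive by Lemma 12(c).

By compactness there is $\gamma\in(0,\tau/2]$ such that $f+4\gamma\le\max(0,\Phi f)$ off the plateaus. Decrease $\gamma$ so that also $2\gamma\le\tau(v-v')^2$ for all distinct plateau values $v,v'$.

**The certificate.** Take a rational $\eta\in(0,\gamma/3]$, and take the plateaus as the ranked sets. On the plateau of value $v$, let $w$ be one rational constant within $\eta$ of $\varphi(v)$. On each other mode, let $w$ be a polynomial within $\eta$ of $f+2\gamma$. Then
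$$w\ge f-\eta\ge\widetilde W-4\tau\ge W-\varepsilon .$$

Condition (C1) holds because $w\le1-2\tau+3\gamma<1$.

Condition (C2) holds because, off the plateaus,
$$\max(0,\Phi w)\ge\max(0,\Phi f)-\eta\ge f+4\gamma-\eta>f+2\gamma+\eta\ge w .$$

For (C3), let $C$ have value $v$ and put $\alpha=1+2\tau v$. Then
$$f-\varphi(v)=\alpha(\widetilde W-v)+\tau(\widetilde W-v)^2 .$$
On other plateaus the last term is at least $2\gamma$. Off the plateaus we added $2\gamma$ to $f$. Hence, everywhere outside $C$,
$$w-w_C-\eta\ge\alpha(\widetilde W-v)+2\gamma-3\eta\ge\alpha(\widetilde W-v)+\gamma .$$
Lemma 14 with $\delta=\gamma/\alpha$ gives a ranking valid for $(w-w_C-\eta)/\alpha$. By scaling, it is valid for $w-w_C-\eta$. ∎

### A.5 Proofs of Theorem 7(2) and Theorem 8

**Strategies.** For rational $\lambda$ and computable $g$, we encode stopping in a hybrid game. Give each mode $j$ an unmarked twin, whose domain is a cube and whose density spreads mass $g(j,\theta)$ uniformly over one half and the rest over the other half. From the first half the twin moves to a winning absorbing mode, and from the second to a losing one. Both are spreading. Redirect a fraction $\lambda_{\mathrm{pr}(j)}$ of every transition into $j$ to its twin.

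The new game satisfies all four assumptions. If $W'$ is its value on the original entries, the value of $\mathcal G(\lambda,g)$ is $\lambda g+(1-\lambda)W'$. By Theorem 6 and duality, this is a computable function, uniformly in $\lambda$ and $g$.

The induction in Lemma 13 is now effective. Rules are computed from polynomial approximations by semialgebraic choice. A rational $t$ with $\|Y_t-Y\|<\varepsilon$ is found by search. The strategies for $Y_t$ and for $R(Y)$ come from recursive calls of smaller depth with computable payoffs. The current phase at each depth is determined by the modes visited so far. ∎

**Value one.** If all modes are spreading, then $\widetilde W=W$ in A.4. If $W(q,\theta)=1$ for some $\theta$, then $\mathrm{Pre}\,W(q,\cdot)=1$ a.e. by Lemma 12(b). So these modes form the plateau $C_1$ of value 1, or the empty set. By compactness, $W\le1-2\delta$ outside $C_1$ for some $\delta>0$. If $C_1\neq\emptyset$, Lemma 14 gives it a ranking valid for $-\delta$, and hence for $-1$.

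Conversely, let $C$ have a ranking valid for $-1$. For rational $\varepsilon>0$, put $w=1-\varepsilon$ on $C$ and $w=-\varepsilon$ elsewhere. With $\eta=1$ this is a certificate, so $C\subseteq C_1$ by soundness.

Thus $C_1$ is the union of all sets with a ranking valid for $-1$. It is computable and independent of the densities. Since
$$\mathbf 1_{C_1}\le W\le1-2\delta+2\delta\,\mathbf 1_{C_1},$$
we have $V(s)=1$ if and only if $\mathrm{Pre}\,\mathbf 1_{C_1}(s)=1$. This is a semialgebraic condition. The dual game gives $\{V=0\}$. ∎

### A.6 Proof of Theorem 9

Let $H\subseteq\{1,2,\dots\}$ be computably enumerable and undecidable. Following Specker [21], put
$$\sigma=\tfrac12+\sum_{i\in H}4^{-i}<1 .$$
This number is not computable, since approximations to it would decide $H$.

Fix a deterministic, non-halting machine with $n$ counters, initially zero, that emits each element of $H$ exactly once and nothing else [20]. An instruction increments a counter, or tests a counter and decrements it in the non-zero branch, or emits the first counter. We may assume that the two branches of a test have different successors, and that the initial instruction $q_0$ is never revisited. Let $q_t$ be the instruction after $t$ steps.

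**Encoding.** Put $N=2n+1$. The *ideal vector* $z^t\in[-1,1]^N$ has a pair $(z_+,z_-)=(4^{-i},-4^{-i})$ for each counter, where $i$ is its value at time $t$. The last coordinate $z_N^t$ is $\frac12$ plus the sum of $4^{-i}$ over the numbers emitted so far. Thus $z^t_N\uparrow\sigma$.

Each branch of an instruction has a guard and a linear update:

| Branch | Guard $G(z)$ | Update |
|---|---|---|
| increment | $1$ | divide the pair by 4 |
| test, zero | $(z_+-\frac12)^+$ | none |
| test, non-zero | $(z_-+\frac12)^+$ | multiply the pair by 4 |
| emit | $1$ | add $z_+$ of the first counter to $z_N$ |

Let $M(z)$ be the update followed by clipping to $[-1,1]^N$. Define the *excess* $\mathrm{ex}_t(z)=\max_i(z_i-z_i^t)^+$. The updates have non-negative coefficients with row sums at most 4. For $z\in[-1,1]^N$ we therefore have the following at instruction $q_t$.

- The correct branch has $G(z)\le2$, $G(z^t)\ge\frac14$, $M(z^t)=z^{t+1}$ and $\mathrm{ex}_{t+1}(M(z))\le4\,\mathrm{ex}_t(z)$.
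- The wrong branch of a test has $G(z)\le\mathrm{ex}_t(z)$.

**The MDP.** Put $\beta=1/(2N)$, $c=\beta/(8\beta+1)$ and $\chi(t)=\max(-1,\min(t,2-t))$. The modes are the instructions, an absorbing target and an absorbing sink. The continuous state is $(x_0,\dots,x_N)$, and we write $z_i=\chi(x_i)$ for $i\ge1$. The initial state is $(q_0,(0,z^0))$.

An action consists of an offset $a\in[0,1]$ and a choice between *step* and *cash*. First, the play moves to the sink with probability $\chi(x_0)^+$. If it does not, it continues as follows.

- *Step* takes each branch with probability $c\,G(z)$. It moves to that branch's successor with signal $\zeta=M(z)$.
- *Cash* moves to the target with probability $c\,z_N^+$, and to the sink with probability $c(1-z_N^+)$.
- With the remaining probability, which is at least $\frac34$, the play *restarts* in $q_0$ with signal $\zeta=z^0$.

The next continuous state is $(0,\zeta)-(a,\dots,a)+\xi$. The parameter is $(\zeta,a)$, rescaled to the unit cube. All data are semialgebraic, Lipschitz and independent of $\rho$.

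Let $e$ be the largest point of the support of $\rho$ in $[0,1]$. Almost surely, each noise coordinate is at most $e$ or at least 5.

**The value is at least $\sigma$.** Fix $\delta\in(0,\frac12)$. Always use $a=e$, and cash exactly when $z_N>\sigma-\delta$. Then $\chi(x_0)^+=0$ almost surely, so the play can end only by cashing. Given that it ends, it reaches the target with probability at least $\sigma-\delta$.

Choose $t$ with $z_N^t>\sigma-\delta$. Every interval $[e-\delta',e]$ with $\delta'>0$ has positive noise probability. Suppose that, for $t+1$ steps after a restart, all noise coordinates lie in such an interval with $\delta'$ small. By continuity, $z$ stays close to the ideal vector along the correct branches, and *step* takes each of them with probability at least $c/8$. So after each restart, with probability bounded away from zero, the controller cashes and the play ends. Restarts recur until the play ends, so it ends almost surely.

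**The value is at most $\sigma$.** For $\zeta_i\in[-1,1]$ and $a\in[0,1]$, almost surely
$$\chi(\zeta_i+\xi_i-a)\le\zeta_i+\chi(\xi_i-a)^+ .\tag{7}$$
If $\xi_i\ge5$, the left side is $-1$. If $\xi_i\le1$, then $\chi(\xi_i-a)^+=(\xi_i-a)^+$, and (7) follows from $\chi(t)\le\max(-1,t)$.

Define a function $P$ on entries. It is 1 at the target, 0 at the sink, and otherwise
$$P(q,\zeta,a)=\min\Big(1,\ \sigma+\beta\inf_{t:\,q_t=q}\mathrm{ex}_t(\zeta)\Big),$$
where $\inf\emptyset=\infty$. After a restart, $P=\sigma$. We show that $P$ is a supermartingale along the entries under every strategy.

Consider a state in mode $q=q_t$, and condition on surviving the test of $x_0$. Under *step*, the expected next value of $P$ is at most
$$\sigma+2c\cdot4\beta\,\mathrm{ex}_t(z)+c\,\mathrm{ex}_t(z)=\sigma+\beta\,\mathrm{ex}_t(z).\tag{8}$$
Under *cash* it is $\sigma+c(z_N^+-\sigma)$. This obeys the same bound, since $z_N^t\le\sigma$.

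Now start from an entry $(q,\zeta,a)$ with $q=q_t$, and put $\pi=\mathbb E\,\chi(\xi_0-a)^+$. The test of $x_0$ is survived with probability $1-\pi$, independently of $z$. By (7), $\mathbb E\,\mathrm{ex}_t(z)\le\mathrm{ex}_t(\zeta)+N\pi$. So the expected next value of $P$ is at most
$$(1-\pi)\big(\sigma+\beta\,\mathrm{ex}_t(\zeta)+\tfrac\pi2\big)\le\sigma+\beta\,\mathrm{ex}_t(\zeta)+\pi\big(\tfrac12-\sigma\big)\le\sigma+\beta\,\mathrm{ex}_t(\zeta).$$
This holds for all $t$ with $q_t=q$, and the expectation is also at most 1. Hence $P$ is a non-negative supermartingale.

By (8), its expectation at the first entry is at most $\sigma$. Since $P=1$ at the target, no strategy reaches the target with probability greater than $\sigma$. ∎
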